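# Universal Prediction by Pattern Matching: How Many Training Letters Must Be Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziv's predictor for limited training data scans the last $N$ letters for recurrences of the current suffix. We ask how many letters are needed for one prediction when the positions to be read may be chosen adaptively. Let $\nu(N)=N\log\log N/\log N$, fix a small $\varepsilon>0$, and let $N$ be large.

A predictor that reads $(1-\varepsilon)\nu(N)$ letters, taken anywhere in the infinite past, is worse than the longest-match predictor by a constant on some binary Markov source of order $\log N+O(1)$. Coming within $\varepsilon$ of Ziv's bound for window $N$ on all such sources requires $\Omega(\varepsilon^{-2}\nu(N))$ letters.

The first bound is sharp. Every rule that depends on a bounded number of significant recurrences, including the longest-match rule and Ziv's algorithm, can be replaced by one that reads $(1+\varepsilon)\nu(N)$ letters. The error grows by at most $\varepsilon$, uniformly over all stationary sources on a given finite alphabet.

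As a consequence, for fixed small $\varepsilon$ and large $K$, predicting binary Markov sources of order $K$ with excess error $\varepsilon$ takes $\Theta(\varepsilon^{-2}2^K\log K/K)$ letters.

## 1 Introduction

Let $X=\dots,X_{-1},X_0,X_1,\dots$ have an unknown stationary law $P$ over an alphabet of $A\ge2$ letters. The letter $X_1$ is to be guessed from the training sequence $X_{-N}^0$. We write $e(g,P)$ for the error probability of a predictor $g$. Logarithms are to base 2.

For a *lag* $1\le j\le N$, define the match length
$$\ell_j=\max\{\ell\le N+1-j:\ X_{-j-\ell+1}^{-j}=X_{-\ell+1}^0\},$$
and call $X_{1-j}$ the *label* of $j$. The longest-match predictor $g_N^{\rm LM}$ of Ehrenfeucht and Mycielski [3] outputs the label of the smallest lag that maximizes $\ell_j$.

Ziv [1] (see also [2]) compares universal predictors with an observer who knows $P$ but sees only the longest suffix of $X_{-n}^0$ that occurs earlier in $X_{-n}^0$. We denote this observer's least error probability by $e_n^*(P)$ and call it *Ziv's bound*. To approach it, he proposes a majority vote among a bounded number of recurrences of that suffix, with $N$ a constant multiple of $n$.

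In [1], the amount of data is the length of the training sequence. The same is true of later bounds for context trees [4], for prediction of Markov chains [5], and for estimation of their transitions [6]. But a predictor that uses only a few recurrences might never look at most of the sequence. We therefore count the letters that it reads.

**Definition 1** A predictor *reads $q$ letters* if it asks for at most $q$ of the letters $X_t$, $t\le0$, before guessing $X_1$. Each position may depend on earlier answers and on private randomness. Computation is not restricted.

The closest earlier results concern string matching. Knuth, Morris and Pratt [7] locate a pattern of length $m$ in a uniformly random text of length $N$ with $O(N\log m/m)$ inspections on average. Yao [8] proved this order optimal; see [9] for extensions. With $m\approx\log N$, this suggests the quantity
$$\nu(N)=\frac{N\log\log N}{\log N}.$$

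Neither result answers our question. A predictor need not find a recurrence or certify its absence, and it may combine weak evidence from many partly read places. Its text is dependent, so what it learns about the source may guide its search. In the other direction, searching a general stationary text can take a linear number of inspections, as when a single 1 is hidden among zeros.

We show that $\nu(N)$ is nevertheless the answer, with leading constant 1 for every alphabet. We know of no earlier bounds for prediction in this model. The proofs do not use the results of [1], [2].

## 2 Main Results

Let $\mathcal M_K$ be the class of stationary Markov sources of order $K$ on $\{-1,+1\}$ with all transition probabilities in $[3/8,5/8]$. The lower bounds come from a random member of this class.

Fix $0<\theta\le1/4$ and put $v=\theta^2/3$. A *marker* is a string of $r=\lceil\log K+\log\log K\rceil$ consecutive letters $+1$. Draw a *table* $u=(u_w)$, indexed by the words $w$ of length $K$, as follows. If $w$ contains a marker, then $u_w=0$. The other entries are independent and uniform on $[-\theta,\theta]$.

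With $W_t=X_{t-K+1}^t$, let $P_u$ be the stationary source with
$$P_u(X_{t+1}=a\mid X_{-\infty}^t)=\tfrac12(1+a\,u_{W_t}).$$
The *advantage* of a predictor is $\operatorname{adv}(g)=1-2E\,e(g,P_u)$, where the expectation is over the table.

**Lemma 1** *If $g$ reads $\mu\,2^K\log K/K$ letters, then, as $K\to\infty$,*
$$\operatorname{adv}(g)\le v\min\{(1+C\theta)\mu,\ 4\sqrt\mu\}+o(1).$$
*Here $C$ is an absolute constant. The $o(1)$ term is uniform in $g$, and in $\mu$ over compact subsets of $(0,\infty)$.*

**Theorem 1** *For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that the following holds for all large $N$. If $g$ reads $(1-\varepsilon)\nu(N)$ letters, then some $P\in\mathcal M_K$, with $K=\log N+O_\varepsilon(1)$, satisfies*
$$e(g,P)\ge e(g_N^{\rm LM},P)+c_\varepsilon .$$

**Theorem 2** *There is an absolute constant $c_0>0$ such that the following holds for $0<\varepsilon\le1/256$ and $n\ge n_0(\varepsilon)$. If $g$ reads $c_0\varepsilon^{-2}\nu(n)$ letters, then some $P\in\mathcal M_K$, with $K=\lfloor\log n\rfloor-4$, satisfies*
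$$e(g,P)>e_n^*(P)+\varepsilon .$$

All proofs are deferred to the Appendix.

**Discussion:**

1. These bounds hold for every predictor, with the whole infinite past available. The sources have positive transitions and logarithmic order, and they mix in time polynomial in $K$.

2. As in Yao's argument, about $\log K$ letters are needed to tell $K$ neighboring alignments apart. The main new step is to show that less thoroughly inspected alignments contribute essentially nothing to the advantage, whatever the predictor has learned elsewhere.

## 3 A Universal Prediction Algorithm that Skips Most Letters

We first specify the rules to be replaced. Fix an integer $T\ge1$. A lag $j$ is *significant* if fewer than $T$ lags $i\le j/T$ have $\ell_i>\ell_j$.

**Restriction 1** A *recurrence rule of width $T$* is a function $G$ of sets of triples $(j,\ell_j,X_{1-j})$. Its prediction is its value on the set of all $N$ triples. Whenever $\max_j\ell_j\le\sqrt N$, there must be at most $T$ significant lags, called *witnesses*, such that $G$ has the same value on every subset containing their triples. Random mixtures of such rules are allowed.

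A vote among the $T$ longest matches, with ties broken by recency, has width $T$. In particular, $g_N^{\rm LM}$ has width 1.

The algorithm of [1, Section 3] finds the longest recurring suffix in a window of length $\hat N=N/(1+T_1^2T_2)$, and then one recurrence of it in each of $T_2$ segments. These $T_2+1$ lags are witnesses. For large $N$, no lag $i\le\hat N/2$ has a longer match than any of them, so the rule has width $2(1+T_1^2T_2)$.

Given $0<\varepsilon<1$, put
$$L=\lceil10\varepsilon^{-1}\log N\rceil,\qquad B=\lfloor N/\log^2N\rfloor,\qquad D=\lceil\log^2N\rceil,$$
$$\rho_1=\Big(1+\frac\varepsilon2\Big)\frac{\nu(N)}N,\quad s_1=\lceil(\log N)^{1+\varepsilon/4}\rceil,\qquad \rho_2=\frac{3\nu(N)}N,\quad s_2=D.$$

1. Read the last $TB+L$ letters, and *retain* all lags $j\le TB$. Define the *root* as the shortest suffix with fewer than $D$ recurrences at lags at most $B$, provided that its length $m$ is at most $L$. If there is no root, go to Step 3.

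2. The candidates are the lags $1\le j\le N+1-m$. A candidate $j$ *agrees on* $J\subseteq\{0,\dots,m-1\}$ if $X_{-j-h}=X_{-h}$ for all $h\in J$. Perform two independent rounds, $i=1,2$:
   - Draw $s_i$ *reference lags* independently and uniformly from all candidates. Read their windows of length $m$.
   - Select each position of $[-N,0]$ independently with probability $\rho_i$. Let $J_j$ be the set of $h\in\{0,\dots,m-1\}$ for which $-j-h$ is selected.
   - Lag $j$ *passes* if it agrees on $J_j$ and no reference lag agrees on $J_j$.

   Round 1 tests all candidates. Round 2 tests only those that passed Round 1, reading only the selected positions in their windows. Retain the lags that pass both rounds.

3. For every retained lag, read its label and determine $\min(\ell_j,L)$.

4. If all retained lags have $\ell_j<L$, apply $G$ to their triples. Otherwise, draw $\ell$ uniformly from $\{1,\dots,L\}$ and output the label of the smallest retained lag with $\ell_j\ge\ell$.

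If the number of letters read is about to exceed $(1+\varepsilon)\nu(N)$, stop and guess arbitrarily. Call this predictor $\tilde G$.

**Theorem 3** *Let $N\ge N_0(A,T,\varepsilon)$, and let $G$ be a recurrence rule of width $T$. Then $\tilde G$ reads $(1+\varepsilon)\nu(N)$ letters of $X_{-N}^0$, and every stationary source $P$ satisfies*
$$e(\tilde G,P)\le e(G,P)+\varepsilon .$$

**Corollary 1** *Let $q(K,\varepsilon)$ be the least number of letters that a predictor must read to come within $\varepsilon$ of the Bayes error on every stationary binary Markov source of order $K$. There are absolute constants $c_1,c_2>0$ such that, for $0<\varepsilon\le1/256$ and $K\ge K_0(\varepsilon)$,*
$$c_1\frac{2^K\log K}{\varepsilon^2K}\le q(K,\varepsilon)\le c_2\frac{2^K\log K}{\varepsilon^2K}.$$

**Discussion:**

1. By Theorem 1, the leading constant in Theorem 3 cannot be lowered, for any $A\ge2$ and $T\ge1$.

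2. Theorem 3 assumes neither mixing nor ergodicity. The root carries about $\log N$ bits, whatever the source. Lemma A4, a high-probability form of Shearer's inequality [11], shows that a random fraction $\rho_1$ of its letters carries slightly more than $\log\log N$ bits. This suffices to discard almost all lags. Filtering alignments by a sample of the pattern is a familiar idea in string matching; see, e.g., [10].

3. Consider any class of sources on which Ziv's algorithm, with fixed parameters, comes within $\varepsilon$ of $e_n^*$. On that class, $O(\nu(n))$ letters suffice to come within $2\varepsilon$. If the class contains $\mathcal M_K$ as in Theorem 2, and $\varepsilon$ is small, this order is necessary.

## Appendix

In the proofs of the lower bounds, $\theta$ is fixed and $K$ is large. The symbols $P_u,E_u$ refer to a fixed table, while $\Pr,E$ also average over the table. Put $\pi(w)=P_u(W_0=w)$, $p=5/8$ and $\chi_S=\prod_{i\in S}X_i$. Let $\mathbb U$ be the law of independent fair letters. We use the parameters
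$$\delta=\theta/4,\qquad b=\lceil K^{1-\delta}\rceil,\qquad k=\lfloor(1-2\delta)\log K\rfloor,$$
$$F=2\lceil K\log^4K\rceil,\qquad R=\lceil\log^6K\rceil,\qquad \Gamma=K^5.$$

The source regenerates at markers: given a marker, the letters after it are independent of those before it. Indeed, every context that reaches across the marker has table entry 0.

**Lemma A1** *The following hold for every table.*

*(a) Any $d$ linearly independent equations over $GF(2)$, each equating two letters, hold together with probability at most $p^d$. The letters may come from two independent copies of the source.*

*(b) If $\mathcal A$ depends on an interval of letters, and $\mathcal B$ on letters at distance at least $d\ge K^4$ from that interval, then*
$$P_u(\mathcal A\cap\mathcal B)=(1\pm e^{-d/K^2})P_u(\mathcal A)P_u(\mathcal B).$$

**Proof:** (a) Put the system in echelon form. Each equation then prescribes a different letter in terms of earlier ones.

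(b) From any state, the next $r$ letters form a marker with probability at least $(3/8)^r\ge K^{-3/2}$. Two copies can be coupled to emit it together and to agree thereafter. Hence the $d$-step transition probabilities of $W_t$ differ from $\pi$ by at most $(1-K^{-3/2})^{\lfloor(d-K)/r\rfloor}$. Divide by $\min_w\pi(w)\ge(3/8)^K$, and apply the result on both sides of the interval. ∎

**An identity for the advantage.** It suffices to consider deterministic predictors with values $\pm1$. Such a predictor depends on finitely many letters. Put
$$\xi_t^w=\mathbf 1\{W_t=w\}\frac{X_{t+1}}{1+u_wX_{t+1}},\qquad \xi_t=\xi_t^{W_0}.$$
Then $E_u\xi_t^w=0$ and $|\xi_t^w|\le(1-\theta)^{-1}\le4/3$. For a function $\phi$ of finitely many letters of $X_{-\infty}^0$,
$$\frac{\partial}{\partial u_w}E_u\phi=\sum_{t<0}E_u[\phi\,\xi_t^w].$$
For a chain started from a fixed state, this is the derivative of a finite product. By Lemma A1(b), both $E_u\phi$ and the series converge uniformly in $u_w$ as the start recedes.

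Let $\tau_w=(\theta^2-u_w^2)/2$ if $w$ has no marker, and $\tau_w=0$ otherwise. We have $\operatorname{adv}(g)=E\sum_wu_wE_u[g;\,W_0=w]$. Integration by parts in each $u_w$ (Stein's identity) gives
$$\operatorname{adv}(g)=\sum_{t<0}E[\tau_{W_0}\,g\,\xi_t].\tag{1}$$

**Lemma A2** *Let the event $\mathcal B$ and the nonempty set $S$ involve only positions within $3F$ of $t$, and not the table. Then:*

*(a) $E(E_u\chi_S)^2\le K^{O(1)}p^K$.*

*(b) $E\sum_w\pi(w)P_u(W_t=w,\mathcal B)\le2^{-K}\big[(1-v)^{-2}\,\mathbb U(\mathcal B)+2^{-K/4}\big]$.*

*(c) If $S$ avoids $[t-K-b+1,\,t+b]$, then*
$$E\sum_{w,a}\big(E_u[\chi_S;\,W_t=w,X_{t+1}=a]\big)^2\le2^{-K-b/2}.$$

**Proof:** Let $X,X'$ be independent given the table, and let $\mathcal A=\{W_t=W'_t\}$. The three quantities equal
$$E[\chi_S\chi'_S],\qquad \Pr(\mathcal A,\,X\in\mathcal B),\qquad E[\chi_S\chi_S';\,\mathcal A,\,X_{t+1}=X'_{t+1}].$$
We may run both copies on $[t-\Gamma,t+\Gamma]$, starting each with $K$ fair letters. By Lemma A1(b), this changes the quantities by $O(e^{-K^2})$.

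A *collision* is an equality between two windows of length $K$ that end at different times, in either copy or across the copies. A *run* is a maximal interval of length at least $K$ on which $X=X'$. In the absence of collisions, each table entry is used at only one time. Averaging over the table, the density of $(X,X')$ with respect to $\mathbb U\times\mathbb U$ is then
$$\prod_{s:\ W_s=W_s'\text{ has no marker}}(1+vX_{s+1}X'_{s+1}).\tag{2}$$

(a) The density is 1 unless there is a collision or a run. By Lemma A1(a), that event has probability at most $K^{O(1)}p^K$ under both laws. Under the uniform law, $\chi_S\chi_S'$ has mean 0.

(b) The event $\mathcal A$ together with a specified second run imposes $2K$ independent equations. So does $\mathcal A$ together with a specified collision, because the $K$ collision equations remain independent after $X'$ is identified with $X$. These exceptional cases have total probability at most $K^{O(1)}p^{2K}=o(2^{-5K/4})$.

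Otherwise there is a single run, which extends the window by $i$ letters to the left and $i'$ to the right. The density is then at most $(1+v)^{i+i'}$. Under the uniform law, the agreement pattern is independent of $X$, and $\mathcal A$ has probability $2^{-K}$. Each of the two extensions contributes a factor of at most $\sum_{i\ge0}2^{-i-1}(1+v)^i=(1-v)^{-1}$.

(c) Discard the exceptional cases as in (b). Runs with $i+i'\ge b$ contribute at most
$$2^{-K}\sum_{j\ge b}(j+1)\Big(\frac{1+v}2\Big)^j=o(2^{-K-b/2}).$$
Now take the factors of (2) that belong to the run through the window, and multiply them by the indicator of $\mathcal A\cap\{X_{t+1}=X_{t+1}',\ i+i'<b\}$. This function depends only on positions in $[t-K-b+1,t+b]$. Its product with $\chi_S\chi_S'$ therefore has uniform mean 0. Removing the exceptional cases from that mean changes it by at most $(1+v)^bK^{O(1)}4^{-K}$. ∎

Taking $\mathcal B$ to be the whole space gives
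$$E\sum_w(\pi(w)-2^{-K})^2\le\theta^22^{-K}.\tag{3}$$
At most a fraction $K2^{-r}=o(1)$ of the words contain a marker. For the others, $E\tau_w=v$, $\tau_w\le3v/2$ and $E|u_w|=\theta/2$. Thus (3) and the Cauchy–Schwarz inequality give
$$E\sum_w\tau_w\pi(w)^2=v2^{-K}(1+O(\theta)),\qquad E\sum_w\pi(w)|u_w|\ge\frac\theta2-\theta^2-o(1).\tag{4}$$
Constants in $O(\theta)$ are absolute throughout.

**Cells.** Let $g$ be as in Lemma 1. We may assume that it begins by reading $W_0$ and never repeats a question. It then reads $q\le\mu2^K\log K/K+K$ letters.

A *cell* is a set of times $\{c+1,\dots,c+b\}$, where $c\le-2\Gamma$ is a multiple of $b$. It has three associated sets of positions:

- The *core* is $[c+b-K+1,\,c]$. It lies in the window $W_t$ for every $t$ in the cell.
- The *fringe* is $[c-K-b,\,c+2b+1]$ with the core removed.
- The *zone* is $[c-F,\,c+F]$.

The cell becomes *exposed* when the predictor first asks for a fringe letter, a $k$-th core letter, or an $R$-th zone letter. Exposure occurs before that question is answered.

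For $t$ in the cell, let $\mathcal E_t$ be the event that the cell is ever exposed. Let $\mathcal N_t\supseteq\mathcal E_t$ be the event that some question lies within $\Gamma$ of $c$. Until the end of the proof of Lemma 1, sums over $t$ run over all times in cells.

A position belongs to at most $K/b$ cores, 6 fringes and $3F/b$ zones. Hence, on every input,
$$\sum_t\mathbf 1_{\mathcal E_t}\le q\Big(\frac Kk+6b+\frac{3F}R\Big)\le(1+3\delta)\mu2^K.\tag{5}$$

Suppose that $[c-F,c-F/2]$ and $[c+F/2,c+F]$ both contain markers. Let $\alpha$ be the end of the first marker in the former interval, and $\beta$ the start of the last marker in the latter. Let $\mathcal F_t$ record the table, $\alpha$, $\beta$, all letters outside the open interval $(\alpha,\beta)$, and all answers received before exposure. If the cell is never exposed, all answers are included. If a marker is missing, let $\mathcal F_t$ record everything. In either case, $\mathcal F_t$ depends only on the cell, and it determines $\mathcal E_t$, $\mathcal N_t$ and $W_0$.

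**Lemma A3**

*(a) If $\phi_t$ is $\mathcal F_t$-measurable and $|\phi_t|\le\mathbf 1_{\mathcal N_t}$, then $\sum_tE[\phi_t\xi_t]=o(1)$.*

*(b) For $\omega_w=1$ and for $\omega_w=\tau_w$,*
$$\sum_tE[\omega_{W_0};\,\mathcal E_t,\,W_t=W_0]\le(1+2\theta)\mu2^K\,E\sum_w\omega_w\pi(w)^2+o(1).$$

*(c) $\sum_t\Pr(\mathcal N_t,\ W_s=W_t=W_0\text{ for some }s\text{ with }0<|s-t|\le2F)=o(1)$.*

**Proof:** We first remove some exceptional events. We then compute conditional probabilities given $\mathcal F_t$.

*Regular words.* Say that $w$ *fits* an assignment of core letters at $t$ if that assignment is compatible with $W_t=w$. Call $w$ *regular* if, for every assignment of $\kappa<k$ core letters, it fits at no more than $(1+\delta)b2^{-\kappa}$ times of the cell.

We use the following bound from [12]. Suppose that $b$ indicators of mean $x$ are functions of independent variables, and each variable affects at most $k$ of them. Then their sum exceeds $yb$, where $y>x$, with probability at most $\exp(-b\,\mathrm{KL}(y\|x)/k)$. Here $\mathrm{KL}$ is the binary divergence in nats.

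For a uniform $w$, each letter affects at most $\kappa$ of the fitting indicators. Since $b2^{-k}\ge K^\delta$, the fraction of irregular words is at most
$$(2K)^k\exp\big(-\delta^2K^\delta/(3k)\big)=K^{-\omega(1)}.$$

*Fourier errors.* Let $\mathcal S$ consist of the nonempty subsets of the zone of size at most $R+2r$, so that $|\mathcal S|=2^{O(\log^7K)}$. Put
$$\Delta_0=\sum_{S\in\mathcal S}|E_u\chi_S|,\qquad \Delta(w)=\sum_{t,a,S}\big|E_u[\chi_S;\,W_t=w,X_{t+1}=a]\big|.$$
In the second sum, $t$ ranges over one cell, $a=\pm1$, and $S\in\mathcal S$ avoids the core and the fringe. By stationarity, neither quantity depends on the cell. Lemma A2, (3) and Cauchy–Schwarz give
$$\Pr(\Delta_0>\delta)\le2^{o(K)}p^K,\qquad E\Delta(W_0)\le2^{-K}K^{-\omega(1)}.\tag{6}$$

*The exceptional event.* Let $\mathcal B_t$ be the union of four events:

1. $\Delta_0>\delta$.
2. $W_s=W_t$ for some $s$ with $0<|s-t|\le2F$.
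3. $W_t$ is irregular.
4. One of the two markers is missing.

We claim that
$$E\sum_w\pi(w)P_u(W_t=w,\mathcal B_t)\le2^{-K}K^{-\omega(1)}.\tag{7}$$
The first two events have probability at most $2^{o(K)}p^K$. For them, (7) follows from $\pi(w)\le p^K$ and $p^2<1/2$. For the last two, apply Lemma A2(b). Under $\mathbb U$, a marker is missing with probability at most $2(1-2^{-r})^{\lfloor F/(2r)\rfloor}=e^{-\Omega(\log^2K)}$.

The event $\mathcal N_t\cap\{W_0=w\}$ depends only on letters farther than $\Gamma$ from $c$. To see this, run the predictor until it asks for a nearer letter. By Lemma A1(b),
$$P_u(\mathcal N_t,\,W_0=W_t=w,\,\mathcal B_t)\le2P_u(\mathcal N_t,\,W_0=w)\,P_u(W_t=w,\,\mathcal B_t).$$
On every input, at most $3q\Gamma$ cells satisfy $\mathcal N_t$. Together with (7), this yields
$$\sum_t\Pr(\mathcal N_t,\,W_t=W_0,\,\mathcal B_t)\le6q\Gamma b\,2^{-K}K^{-\omega(1)}=o(1).\tag{8}$$
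This proves (c).

*Conditional probabilities.* By (8), in proving (a) and (b) we may restrict to the $\mathcal F_t$-measurable event on which both markers exist, $\Delta_0\le\delta$, and $w=W_0$ is regular.

The event that $\alpha,\beta$ take given values depends only on letters outside $(\alpha,\beta)$. By regeneration, conditioning on those letters affects the inside only through the two markers. With the outside fixed, a given history of answers before exposure merely prescribes some inside letters.

Thus, given $\mathcal F_t$, the inside has law $P_u(\cdot\mid\sigma)$, where $\sigma$ is the assignment consisting of the two markers and those answers. It has at most $R+2r$ letters. None is in the fringe, and some number $\kappa<k$ are in the core.

Expanding the indicator of $\sigma$ in the characters $\chi_S$ gives $P_u(\sigma)=2^{-|\sigma|}(1\pm\Delta_0)$. Expanding only its part outside the core then gives
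$$P_u(W_t=w,X_{t+1}=a\mid\sigma)=\mathbf 1\{w\text{ fits at }t\}\;2^\kappa\;\frac{\pi(w)(1+au_w)/2\pm\Delta(w)}{1\pm\Delta_0}.\tag{9}$$
The denominator does not depend on $a$ or $t$.

Multiply (9) by $a/(1+au_w)$ and sum over $a$. The main terms cancel, so $|E[\xi_t\mid\mathcal F_t]|\le3K\Delta(W_0)$. The sum in (a) is therefore at most $9q\Gamma bK\,E\Delta(W_0)+o(1)$ in absolute value. This is $o(1)$ by (6).

Next, sum (9) over $a$ and over the cell. By regularity, the result is at most $(1+3\delta)b(\pi(w)+2\Delta(w))$. Part (b) follows from (5), (6) and $(1+3\delta)^2\le1+2\theta$. ∎

**Proof of Lemma 1:** We remove three groups of terms from (1).

First, the $O(\Gamma)$ times that lie in no cell contribute $O(\Gamma p^K)$, by Lemma A1(a).

Second, consider a cell for which the nearest question is at distance exactly $d>\Gamma$ from $c$. The indicator of this event, multiplied by $g\,\mathbf 1\{W_0=w\}$, depends only on letters at distance at least $d$ from $c$. On every input, at most $2q$ cells have a given value of $d$. Since $E_u\xi_t^w=0$, Lemma A1(b) bounds the total contribution by
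$$3qb\sum_{d>\Gamma}e^{-d/(2K^2)}=o(1).$$

Third, on $\mathcal N_t\setminus\mathcal E_t$ the output $g$ is $\mathcal F_t$-measurable. These terms contribute $o(1)$, by Lemma A3(a). Hence
$$\operatorname{adv}(g)=E[\tau_{W_0}\,g\,Y]+o(1),\qquad Y=\sum_t\mathbf 1_{\mathcal E_t}\xi_t.\tag{10}$$
The bound $(1+C\theta)v\mu+o(1)$ now follows from $|\xi_t|\le(1-\theta)^{-1}\mathbf 1\{W_t=W_0\}$, Lemma A3(b) and (4).

For the other bound, order the terms of $Y$ by the moment of exposure, breaking ties by $t$. Let $Y_t$ be the sum of the terms that precede $t$. The function $h(y)=\sqrt{y^2+\mu}$ has $|h'|\le1$ and $h''\le\mu^{-1/2}$, so
$$|Y|\le h(Y)\le\sqrt\mu+\sum_t\mathbf 1_{\mathcal E_t}\Big(h'(Y_t)\xi_t+\frac{\xi_t^2}{2\sqrt\mu}\Big).$$

Delete from $Y_t$ the terms with $|s-t|\le2F$. By Lemma A3(c), this changes the expectation by $o(1)$. The remaining terms depend on letters outside the zone, and the answers before exposure determine which of them precede $t$. Thus Lemma A3(a) applies, and the linear terms have total mean $o(1)$.

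By Lemma A3(b) and (3), $\sum_tE[\xi_t^2;\mathcal E_t]\le3\mu+o(1)$. Therefore $E|Y|\le\frac52\sqrt\mu+o(1)$. Substitute this in (10) and use $\tau_w\le3v/2$. ∎

**Proof of Theorem 1:** Let $K=\lceil\log(N/\theta)\rceil$ and $\lambda=N2^{-K}\in(\theta/2,\theta]$. We apply (1) to $g_N^{\rm LM}$.

The terms with $t<-N-\Gamma$ contribute $o(1)$, by Lemma A1(b). The other terms outside $I=[-N+K-1,-3\Gamma]$ contribute $O(\Gamma p^K)$.

Let $t\in I$ and $W_t=W_0$. If this is the only recurrence of $W_0$ in the training sequence, then $g_N^{\rm LM}=X_{t+1}$, so $g_N^{\rm LM}\xi_t\ge1-\theta$. In every case the product is at least $-4/3$. It remains to bound the probability that $W_t=W_0$ and that there is a second recurrence, at a time $s$.

Times $s$ within $\Gamma$ of $t$ or of $0$ contribute $O(\Gamma p^{2K})$, by Lemma A1(a). By Lemma A1(b), the other times contribute at most
$$2E\sum_w\pi(w)^2\min\{1,N\pi(w)\}\le8(\lambda+\theta^2)2^{-K}.$$
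For the inequality, split the sum at $\pi(w)=2^{1-K}$. Above that value use $\pi(w)^2\le4(\pi(w)-2^{-K})^2$ and (3).

By Lemma A1(b) and (4), $E[\tau_{W_0};W_t=W_0]=v2^{-K}(1+O(\theta))$ for $t\in I$. Summing over $I$, we obtain
$$\operatorname{adv}(g_N^{\rm LM})\ge v\lambda(1-O(\theta))-o(1).$$

A predictor that reads $(1-\varepsilon)\nu(N)$ letters satisfies Lemma 1 with $\mu=(1-\varepsilon/2)\lambda$ for large $N$. Choose $\theta$ to be a sufficiently small multiple of $\varepsilon$. The two advantages then differ by at least $v\theta\varepsilon/8-o(1)$. The average errors differ by half as much, and some table achieves at least the average difference. ∎

**Proof of Theorem 2:** Take $\theta=32\varepsilon\le1/8$, and put $n'=n+1-K$. Among $n'$ consecutive times, each word of length $K$ can appear at most once without a recurrence at a lag at most $n'$. By stationarity, $W_0$ fails to recur in $X_{-n}^0$ with probability at most $2^K/n'\le1/16+o(1)$.

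Ziv's observer can guess the sign of $u_{W_0}$ whenever the suffix shown has length at least $K$, and toss a coin otherwise. By (4), this has advantage at least $\theta/4=8\varepsilon$ for large $n$.

Lemma 1 applies to $g$ with $\mu=33c_0\varepsilon^{-2}$. For a small absolute constant $c_0$, it gives $\operatorname{adv}(g)\le2\varepsilon+o(1)$. The average errors thus differ by at least $3\varepsilon-o(1)$. ∎

We turn to the upper bounds. From now on $A,T,\varepsilon$ are fixed, and every $o(1)$ is uniform over stationary sources. Let $\varphi(J)$ be the fraction of candidate lags that agree on $J$.

**Lemma A4** *Fix $\gamma>\gamma'>0$. When the root exists, let $J$ contain each element of $\{0,\dots,m-1\}$ independently with probability $\rho=\gamma\nu(N)/N$. Then*
$$\Pr\big(\text{the root exists and }\varphi(J)>(\log N)^{-\gamma'}\big)=o(1).$$

**Proof:** By stationarity, it suffices to fix a string $x_{-N}^N$ and take the present time $t$ uniform in $\{0,\dots,N-1\}$. Let $z_t$ be the root at time $t$. A word can be the root at no more than $D$ of any $B$ consecutive times. Hence it is the root at no more than $D\lceil N/B\rceil\le\log^5N$ times in all.

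Fix $m\le L$. Let $Q$ be the empirical distribution of the windows of length $m$ in the string. Let $Q_J(z)$ be the $Q$-probability of agreeing with $z$ on $J$. If $z_t$ has length $m$, then at time $t$ we have $\varphi(J)\le3Q_J(z_t)$.

Choose $\eta>0$ with $(1-3\eta)\gamma>\gamma'$. Then choose a constant $\Lambda$ with $L\log(1+A2^{-\Lambda})\le\eta\log N$. Define
$$\Phi(z,J)=\min_{J'\subseteq J}\big\{-\log Q_{J'}(z)+\Lambda|J\setminus J'|\big\}.$$
We have $\Phi(z,J)\le-\log Q_J(z)$. Adding an element to $J$ increases $\Phi$ by an amount between $0$ and $\Lambda$. The Efron–Stein inequality therefore gives, for every $z$,
$$\operatorname{Var}_J\Phi(z,J)\le\Lambda^2\rho L=O(\log\log N).\tag{11}$$

For fixed $J$, the function $\Phi$ depends only on the restriction $z_J$, and
$$\sum_{z_J}2^{-\Phi(z,J)}\le\sum_{J'\subseteq J}(A2^{-\Lambda})^{|J\setminus J'|}=(1+A2^{-\Lambda})^{|J|}.$$
Let $Z$ be any random word of length $m$, independent of $J$. The chain rule gives Shearer's inequality $E_JH(Z_J)\ge\rho H(Z)$. Combining it with Gibbs' inequality and the last display, we obtain
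$$E\Phi(Z,J)\ge\rho\big(H(Z)-\eta\log N\big).\tag{12}$$

Let $V_m$ be the set of times $t$ at which $z_t$ has length $m$ and $E_J\Phi(z_t,J)<(1-2\eta)\rho\log N$. If $V_m$ is nonempty, apply (12) to the root at a uniform time of $V_m$. Its entropy is at least $\log|V_m|-5\log\log N$. It follows that $|V_m|\le N^{1-\eta}\log^5N$, and so $\sum_{m\le L}|V_m|=o(N)$.

At every other time with a root, (11) and Chebyshev's inequality give $\Phi(z_t,J)\ge(1-3\eta)\gamma\log\log N$ with probability $1-o(1)$. Then $\varphi(J)\le3(\log N)^{-(1-3\eta)\gamma}\le(\log N)^{-\gamma'}$. ∎

**Proof of Theorem 3:** We analyze the algorithm without its cutoff, and show that the cutoff is reached with probability $o(1)$.

*Letters read.* Step 1 and the reference windows take $o(\nu(N))$ letters. Round 1 takes at most $(1+\varepsilon/2+o(1))\nu(N)$ letters with probability $1-o(1)$.

Fix the training sequence. Within a round, all the sets $J_j$ have the same distribution. If every candidate were tested in Round $i$, the expected number passing would thus be
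$$(N+1-m)\,E_J\big[\varphi(J)(1-\varphi(J))^{s_i}\big]\le N/s_i .$$
The expected number of further letters read in Round 2 and Step 3 is therefore at most
$$\frac N{s_1}\rho_2L+\frac N{s_2}(L+1)=o(\nu(N)).$$
By Markov's inequality, the cutoff is reached with probability $o(1)$.

*Recurrences of the root.* Consider $B$ consecutive times. Deleting the oldest letter of a root leaves a word with at least $D$ occurrences ending in a fixed stretch of $2B$ positions. Hence at most $2ABL/D$ distinct roots appear at these times. Each can appear at most $T$ times with fewer than $T$ recurrences at lags at most $B$. By stationarity, the probability that the root exists and has fewer than $T$ such recurrences is at most $2ATL/D=o(1)$.

If the root has $T$ such recurrences, every significant lag $j>TB$ has $\ell_j\ge m$. Such a lag agrees on every $J$. Given the training sequence, it fails Round $i$ with probability at most $E_J\min\{1,s_i\varphi(J)\}$. This bound is the same for all these lags. Its mean is $o(1)$ by Lemma A4, with $\gamma'=1+\varepsilon/3$ in Round 1 and $\gamma'=5/2$ in Round 2.

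*The lags that are needed.* If $\max_j\ell_j<L$, we need the witnesses of $G$. Otherwise, we need the smallest lag with $\ell_j\ge L$ and the smallest with $\ell_j\ge\ell$, where $\ell$ is drawn in advance.

In both cases there are at most $T+1$ needed lags. They are significant, and they do not depend on the randomness of Step 2. If there is no root, the suffix of length $L$ recurs at a lag at most $B$, so Step 1 retains them. Thus all needed lags are retained with probability $1-o(1)$. When they are retained and $\max_j\ell_j<L$, the output equals that of $G$.

*Long matches.* It remains to bound the probability that the suffix of random length $\ell$ recurs and its latest recurrence has the wrong label. The argument is an entropy version of the bound on irreducible common prefixes in [13].

Again fix $x_{-N}^N$ and average over $0\le t<N$. Regard the string as cyclic. Let $f(w)$ count the occurrences of $w$, and let $H_w$ be the empirical entropy of the letter that follows $w$.

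Each error corresponds to two consecutive occurrences of a word $w$ followed by different letters. The number of such pairs is at most twice the number of occurrences not followed by the most frequent letter. This is at most $2f(w)H_w$, since $1-p_{\max}\le H$ for every distribution. The cyclic empirical distribution is stationary, so the chain rule gives
$$\sum_{\ell=1}^L\sum_{|w|=\ell}f(w)H_w\le(2N+1)\log(2N+1).$$
The probability in question is thus at most $(4+o(1))\log N/L\le\varepsilon/2$. Altogether, $e(\tilde G,P)\le e(G,P)+\varepsilon/2+o(1)$. ∎

**Proof of Corollary 1:** The lower bound is Theorem 2 with $n=2^{K+4}$, since $e_n^*(P)$ is at least the Bayes error.

For the upper bound, we use the sequential predictor of Feder, Merhav and Gutman [14] (see [4, Eq. (8)]). On any binary string of length $s\ge1$, its expected number of errors exceeds that of the best constant guess by at most $\sqrt{s+1}+\frac12\le2\sqrt s$.

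Put $T=\lceil32/\varepsilon^2\rceil$, $N'=2^{K+1}T$ and $N=N'+K$. Draw $U$ and $V$ independently and uniformly from $\{0,\dots,N'-1\}$ and $\{0,\dots,T-1\}$. Take the $V$ smallest lags $j\le U$ with $\ell_j\ge K$, or all of them if there are fewer. Feed their labels, oldest first, to the sequential predictor, and output its next guess. This is a recurrence rule of width $T$.

By stationarity, its error equals the mean error rate of the following procedure on a block of $N'$ times. For each context of length $K$, cut the list of its occurrences after every $T$-th one, with a uniform random phase. Restart the sequential predictor on each piece.

There are at most $N'/T+2^{K+1}=2N'/T$ pieces, and the Bayes predictor is constant on each. By Cauchy–Schwarz, the excess error is at most $2\sqrt{2/T}\le\varepsilon/2$. Now apply Theorem 3 with $\varepsilon/2$. ∎

## Concluding Remarks

The proof of Lemma 1 uses the budget only through (5) and $q=O(2^K)$. Both also hold for a predictor that reads all of the last $\mu2^K$ letters. A contiguous sample therefore needs order $\varepsilon^{-2}2^K$ letters in the setting of Corollary 1, and adaptive reading saves a factor of exactly order $K/\log K$.

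The results are asymptotic and concern a single prediction. The constant 1 is optimal for the longest-match rule, and hence for the class of recurrence rules. We have not determined the best constant for each individual voting rule, nor the constants in Corollary 1.

## References

[1] J. Ziv, "An efficient universal prediction algorithm for unknown sources with limited training data," *IEEE Trans. Inform. Theory* 48 (2002), 1690–1693.

[2] J. Ziv, Correction to [1], *IEEE Trans. Inform. Theory* 50 (2004), 1851–1852.

[3] A. Ehrenfeucht and J. Mycielski, "A pseudorandom sequence—how random is it?," *Amer. Math. Monthly* 99 (1992), 373–375.

[4] J. Ziv and N. Merhav, "On context-tree prediction of individual sequences," arXiv:cs/0508127.

[5] Y. Han, S. Jana and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," arXiv:2106.13947.

[6] M. Skórski, "Learning finite-memory binary sources," arXiv:2610.40845.

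[7] D. E. Knuth, J. H. Morris and V. R. Pratt, "Fast pattern matching in strings," *SIAM J. Comput.* 6 (1977), 323–350.

[8] A. C. Yao, "The complexity of pattern matching for a random string," *SIAM J. Comput.* 8 (1979), 368–387.

[9] G. Navarro and K. Fredriksson, "Average complexity of exact and approximate multiple string matching," *Theoret. Comput. Sci.* 321 (2004), 283–290.

[10] U. Vishkin, "Deterministic sampling—a new technique for fast pattern matching," *SIAM J. Comput.* 20 (1991), 22–40.

[11] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A* 43 (1986), 23–37.

[12] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, "A tail bound for read-$k$ families of functions," arXiv:1205.1478.

[13] J. Kärkkäinen, G. Manzini and S. J. Puglisi, "Permuted longest-common-prefix array," *Proc. Combinatorial Pattern Matching* (2009), 181–192.

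[14] M. Feder, N. Merhav and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory* 38 (1992), 1258–1270.
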